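# System-2 Utility from Return Times Alone

Claude

*Autonomous unpublished manuscript*

### Identifiability, Aligned Rewards and Minimax Rates for Arbitrary Recommenders

**Abstract.** Recommender systems are increasingly trained to bring users back, in the hope that returning reflects what users value better than clicking does. Agarwal et al. (2024) formalized this hope with a Hawkes process in which the impulsive (System-1) effect of a session decays at a fast rate $\beta_1$ and its utility (System-2) effect decays at a slow rate $\beta_2$. They separate the two effects when the content of every session is known, is fixed in advance and acts linearly. In this paper we determine what return times reveal when both effects are unobserved and may depend on the past in any way. We show that utility is identifiable if and only if $\beta_2/\beta_1$ is irrational. If the ratio is $p/q$ in lowest terms, the largest utility gap between two recommenders with identically distributed return times is $e^{-\Theta(q)}$. For every irrational ratio we construct a reward, depending only on the time to the next visit, whose expected sum tracks utility to any prescribed accuracy under all policies simultaneously. For almost every ratio, the minimax error in estimating utility from $n$ return times is $\exp(-\Theta(\sqrt{\log n}))$, and this rate is attained without knowing the user's parameters.

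## 1 Introduction

A recommender system can only optimize what it measures, and what it usually measures is engagement. Kleinberg et al. (2022) showed why this can work against the user. When behavior is driven jointly by an impulsive *System-1* and a deliberate *System-2*, more engagement may come with less utility. A natural response is to measure whether and when the user comes back.

Agarwal et al. (2024) gave this response a formal basis. In their model each session raises the user's arrival rate in two ways. Its *moreishness* has a short-lived effect and its *utility* has a lasting one. Their identifiability and consistency results assume that both effects are fixed linear functions of known item embeddings, and that sessions follow a deterministic schedule. They leave open the case of unknown embeddings, and the case where session length is correlated with utility.

These assumptions exclude the situations in which a measure of alignment is most needed. A deployed recommender reacts to the user. The value of a session depends on circumstances that nobody records. An outside auditor may see only the times at which an app was opened. Moreover, once a measure is optimized, it has to remain valid under whatever policy the optimizer finds. We therefore study two questions:

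- *Do return times determine utility, whatever the recommender does? Or can moreish content imitate useful content?*
- *Is there a reward, computed from return times, that agrees with utility under every policy?*

We keep the arrival model of Agarwal et al. (2024) and assume only that the moreishness and utility of each session are bounded. There are then two unobserved numbers for every observed return time, and they need not be independent or stationary. The answer to both questions is governed by the arithmetic of $\rho=\beta_2/\beta_1$. Our contributions are as follows.

- **Identifiability.** If $\rho$ is irrational, return times determine the user's parameters and the expected utility of every session (Theorem 1). If $\rho=p/q$, two recommenders can produce exactly the same law of return times and different long-run utility. The largest such gap is $e^{-\Theta(q)}$ (Theorem 4).
- **Aligned rewards.** For irrational $\rho$, a piecewise linear function of the time to the next visit matches utility to any given accuracy under all policies (Theorem 2). A policy that nearly maximizes this reward therefore nearly maximizes utility. If the time scales are well separated, accuracy $O(\rho^d)$ is available for any fixed $d$, with no arithmetic condition.
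- **Minimax rate.** For almost every $\rho$, the best worst-case error from one trajectory of $n$ sessions is $\exp(-\Theta(\sqrt{\log n}))$ (Theorems 3 and 5). The estimator does not know the user's parameters. The lower bound holds for every function of the trajectory, even when the parameters are known.

## 2 Preliminaries and Problem Setup

### 2.1 The Dual System Hawkes Process

A user starts sessions at times $0=t_1<t_2<\cdots$, and $\tau_i=t_{i+1}-t_i$ is the $i$-th *return time*. Session $i$ has a mark $\alpha_i=(\alpha_{i,1},\alpha_{i,2})$, consisting of its moreishness and its utility. As in Agarwal et al. (2024), the arrival intensity at time $t$ is

$$\mu+\sum_{t_i<t}\Big(\alpha_{i,1}\beta_1e^{-\beta_1(t-t_i)}+\alpha_{i,2}\beta_2e^{-\beta_2(t-t_i)}\Big).$$

The parameter $\theta=(\mu,\beta_1,\beta_2)$ lies in a compact set $\Theta\subset\{\mu>0,\ \beta_1>\beta_2>0\}$.

Let $D_s=\operatorname{diag}(e^{-\beta_1s},e^{-\beta_2s})$. The user's states just before and just after session $i$ are $Z_i$ and $X_i$, where

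$$Z_1=0,\qquad X_i=Z_i+\alpha_i,\qquad Z_{i+1}=D_{\tau_i}X_i .$$

Let $(\mathcal F_i)$ be a filtration such that $\alpha_1,\tau_1,\dots,\tau_{i-1},\alpha_i$ are $\mathcal F_i$-measurable. It may contain any further hidden variables. The intensity above means that $\mathbb P(\tau_i>s\mid\mathcal F_i)=S(s\mid X_i)$, where

$$S(s\mid x)=\exp\big(-\mu s-x_1(1-e^{-\beta_1s})-x_2(1-e^{-\beta_2s})\big). \tag{1}$$

### 2.2 Our Recommender Model

**Assumption 1.** Every mark lies in $\mathcal A=[a,b]^2$, where $0<a<b<1/2$ are fixed.

This holds in the model of Agarwal et al. (2024) with their link function $(x+1)/4$ and user embeddings of norm less than one.

A *policy* $\pi$ is any way of generating marks that satisfies (1) and Assumption 1. It includes both the choices of the platform and the user's response to them. Learning algorithms, changing catalogs, drifting tastes and unobserved moods are all allowed.

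We write $|x|=x_1+x_2$ for states, $\|P\|_1$ for the sum of the absolute coefficients of a polynomial, and $\mathrm{TV}$ for total variation distance. Positive constants $c,C$ may change from line to line. Unless we say otherwise, they depend only on $a,b,\Theta$ and $\theta$. They never depend on the policy.

### 2.3 Return Times as Mixtures

Expanding (1) gives

$$S(s\mid x)=\sum_{j,k\ge0}w_{jk}(x)e^{-\lambda_{jk}s},\qquad w_{jk}(x)=e^{-|x|}\frac{x_1^jx_2^k}{j!\,k!},\qquad \lambda_{jk}=\mu+j\beta_1+k\beta_2 . \tag{2}$$

In the cluster representation of Hawkes and Oakes (1974), $j$ and $k$ count the pending System-1 and System-2 visits.

The variable $E_i=\mu\tau_i+|X_i|-|Z_{i+1}|$ equals $-\log S(\tau_i\mid X_i)$, so it is standard exponential given $\mathcal F_i$. Put $\xi_i=X_{i,2}-Z_{i+1,2}\in[0,E_i]$. Since $x_2w_{jk}(x)=(k+1)w_{j,k+1}(x)$, we have $\mathbb E[\xi_i\mid\mathcal F_i]=u(X_i)$, where

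$$u(x)=\int_0^\infty\beta_2x_2e^{-\beta_2s}S(s\mid x)\,ds=\sum_{j,k}w_{jk}(x)\frac{k\beta_2}{\lambda_{jk}} . \tag{3}$$

Telescoping gives, for every $n$,

$$\sum_{i\le n}\alpha_{i,2}=\sum_{i\le n}\xi_i+Z_{n+1,2}. \tag{4}$$

Fix $\gamma\in(0,1]$ with $e^{4b\gamma}<1+2\gamma$, which is possible because $b<1/2$. Let

$$V_i=e^{\gamma|X_i|}=\sum_{j,k}w_{jk}(X_i)(1+\gamma)^{j+k}.$$

A *horizon* is a random integer $N\ge1$ with finite mean such that $\{N\ge i\}\in\mathcal F_i$ for all $i$. A fixed number of sessions is a horizon. So is the number of sessions up to a fixed time $t$, whose mean is at most $(1+\mu t)/(1-2b)$.

**Lemma 1.** *There are constants $K,C$, depending only on $b$ and an upper bound on $\mu/\beta_2$, such that for every policy and every horizon $N$,*

$$\sup_i\mathbb EV_i\le K,\qquad \mathbb E\sum_{i\le N}V_i\le K\,\mathbb EN,\qquad \mathbb P\Big(\frac1n\sum_{i\le n}V_i>K\Big)\le \frac Cn .$$

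The proof is in the Appendix.

### 2.4 Goal

We want to identify, estimate and optimize the average utility that the user receives,

$$U_n=\frac1n\sum_{i\le n}\alpha_{i,2}.$$

The martingale differences $\xi_i-u(X_i)$ have second moment at most $2$. Hence (4) and Lemma 1 give

$$\mathbb E\Big|U_n-\frac1n\sum_{i\le n}u(X_i)\Big|\le\frac C{\sqrt n}. \tag{5}$$

The mean return time does not measure $U_n$. Summing the identity $\mathbb EE_i=1$ gives

$$\mathbb E\sum_{i\le n}(1-\mu\tau_i)=\mathbb E\sum_{i\le n}(\alpha_{i,1}+\alpha_{i,2})-\mathbb E|Z_{n+1}|.$$

Thus minimizing the mean return time rewards moreishness exactly as much as utility.

## 3 Identifiability and Consistency

### 3.1 Identifiability

We allow, but do not require, side information. Let $O_i$ be any $\mathcal F_i$-measurable record of session $i$, such as its items, clicks and length. Let $H_i=(O_1,\tau_1,\dots,O_{i-1},\tau_{i-1})$ be the observed history. Let $I_i$ be a component of $O_i$ that is conditionally independent of $Z_i$ given $H_i$. The main example is the slate shown in session $i$, when the platform chooses it from its logs. Both $O_i$ and $I_i$ may be empty.

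**Definition 1 (Identifiability).** A quantity is *identifiable at $\theta$* if it is the same under $(\theta,\pi)$ and $(\theta',\pi')$ whenever these two models induce the same law of the observations.

**Theorem 1.** *If $\rho$ is irrational, then $\theta$ and the conditional expectations $\mathbb E[\alpha_i\mid H_i,I_i]$, $i\ge1$, are identifiable at $\theta$. In particular, the law of the return times alone determines $\mathbb EU_n$ for every $n$.*

*Proof.* The survival function of $\tau_1$ has the form (2) with weights $\mathbb Ew_{jk}(\alpha_1)$. The weights at $(0,0)$, $(1,0)$ and $(0,1)$ are at least $a/e$. Lemma 5 in the Appendix therefore gives $\theta'=\theta$.

Let $G$ be any observed $\mathcal F_i$-measurable variable. By (2),

$$\mathbb P(\tau_i>s\mid G)=\sum_{j,k}\mathbb E[w_{jk}(X_i)\mid G]\,e^{-\lambda_{jk}s}.$$

The rates $\lambda_{jk}$ are distinct because $\rho$ is irrational. By uniqueness of Laplace transforms, the left side determines all the weights. Their generating function is $\mathbb E[e^{-X_{i,1}(1-y)-X_{i,2}(1-z)}\mid G]$ for $y,z\in[0,1]$, so they determine the law of $X_i$ given $G$.

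Taking $G=(H_i,I_i)$ identifies $\mathbb E[X_i\mid H_i,I_i]$. Taking $G=(H_i,O_i)$ and using (1) identifies the joint law of $(H_i,O_i,X_i,\tau_i)$, and hence $\mathbb E[Z_{i+1}\mid H_{i+1}]$. Finally, $Z_1=0$ and

$$\mathbb E[\alpha_i\mid H_i,I_i]=\mathbb E[X_i\mid H_i,I_i]-\mathbb E[Z_i\mid H_i].\qquad\square$$

The expected utility of each slate, in each context where it is shown, is thus identified without embeddings or a link function. Session length may depend on utility in any way.

### 3.2 Aligned Rewards

A *reward* is a Lipschitz function $g:[0,\infty)\to\mathbb R$ with $g(0)=0$. Session $i$ earns $g(\tau_i)$. If $\tau$ has survival function $S$, then $\mathbb Eg(\tau)=\int_0^\infty g'(s)S(s)\,ds$. Comparing (2) with (3) suggests the following definition.

**Definition 2 (Alignment).** A reward $g$ is *$\delta$-aligned* if for all $j,k\ge0$,

$$\Big|\int_0^\infty g'(s)e^{-\lambda_{jk}s}\,ds-\frac{k\beta_2}{\lambda_{jk}}\Big|\le\delta(1+\gamma)^{j+k}.$$

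**Proposition 1.** *Let $g$ be $\delta$-aligned. For every policy and every horizon $N$,*

$$\Big|\mathbb E\sum_{i\le N}g(\tau_i)-\mathbb E\sum_{i\le N}\alpha_{i,2}\Big|\le K\delta\,\mathbb EN+\gamma^{-1}\log(K\,\mathbb EN). \tag{6}$$

*Moreover, with $C$ depending only on $b$ and an upper bound on $\mu/\beta_2$,*

$$\mathbb E\Big|\frac1n\sum_{i\le n}g(\tau_i)-U_n\Big|\le K\delta+\frac{C(1+\operatorname{Lip}(g)/\mu)}{\sqrt n}. \tag{7}$$

*Proof.* By (2) and (3), $|\mathbb E[g(\tau_i)-\xi_i\mid\mathcal F_i]|\le\delta V_i$. Multiply by $\mathbf 1\{N\ge i\}$, sum over $i$, and apply (4) and Lemma 1. By Jensen's inequality, the remaining term satisfies

$$0\le\mathbb EZ_{N+1,2}\le\gamma^{-1}\log\mathbb EV_N\le\gamma^{-1}\log(K\,\mathbb EN).$$

This proves (6). Since $S(s\mid x)\le e^{-\mu s}$, we have $\mathbb E[g(\tau_i)^2\mid\mathcal F_i]\le2\operatorname{Lip}(g)^2/\mu^2$. Orthogonality of martingale differences and (5) then give (7). $\square$

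Consequently, in any class of policies, a maximizer of the expected average reward over $n$ sessions maximizes $\mathbb EU_n$ to within $2K\delta+O(n^{-1}\log n)$. Random horizons give the corresponding statement for utility per unit time, the alternative objective discussed by Agarwal et al. (2024).

Our sharpest bounds use a mild arithmetic condition.

**Assumption 2.** The ratio $\rho$ is irrational, and $\log\big(1/\operatorname{dist}(q\rho,\mathbb Z)\big)=o(q)$ as $q\to\infty$.

Every irrational number that is not a Liouville number satisfies this condition. This includes all algebraic irrationals and almost every real number.

**Theorem 2.** *Piecewise linear rewards with the following properties exist.*

1. *If $\rho$ is irrational, there is a $\delta$-aligned reward for every $\delta>0$.*
2. *Under Assumption 2, for $\delta<1/2$ this reward can be chosen with $\operatorname{Lip}(g)\le\exp(C\log^2(1/\delta))$.*
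3. *If $\rho=p/q$ in lowest terms, there is a $Ce^{-cq}$-aligned reward.*
4. *For any $\rho$ and any integer $1\le d\le1/(2\rho)$, there is a $(Cd\rho)^d$-aligned reward with $\operatorname{Lip}(g)\le\beta_2\rho^{-Cd^2}$.*

*In parts 3 and 4 the constants depend only on $b$ and on upper and lower bounds for $\mu/\beta_2$.*

The task is to read $k$ off the rate $\lambda_{jk}$. A function of the rate with period $\beta_1$ does not see $j$, so it suffices to read $k$ off $k\rho$ modulo one.

**Lemma 2.** *Let $T$ be a real trigonometric polynomial of period $1$ and degree at most $d$, where $d\ge1$. Suppose that $|T|\le B$ on $\mathbb R$ and $|T(k\rho)-k|\le\delta_0(1+\gamma)^k$ for all $k\ge0$. Then for every integer $m\ge1$ there is a piecewise linear $\delta$-aligned reward with*

$$\delta=\frac{\beta_2}{\mu}\big(\delta_0+3B(1+\gamma)^{-m}\big),\qquad \operatorname{Lip}(g)\le\beta_2B\,e^{Cd(m+\mu/\beta_1)},$$

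*where $C$ is an absolute constant.*

*Proof.* Let $h=1/(\mu+m\beta_1)$ and

$$F(x)=T\Big(\frac{-h^{-1}\log x-\mu}{\beta_1}\Big).$$

For $x_{jk}=e^{-h\lambda_{jk}}$ we have $F(x_{jk})=T(k\rho)$. By the maximum principle, $|T(t)|\le Be^{2\pi d|\operatorname{Im}t|}$ for complex $t$. On the disc $|x-1|<1$ we have $|\operatorname{Im}\log x|<\pi/2$, so $|F|\le Be^\nu$ there, with $\nu=\pi^2d(m+\mu/\beta_1)\ge m$.

Lemma 4 in the Appendix gives a polynomial $P(x)=\sum_lc_lx^l$ with $|P|\le2B$ on $[0,1]$, $|P-F|\le2Be^{-m}$ on $[1/e,1]$, and $\|P\|_1\le Be^{C\nu}$. Define

$$g(s)=\beta_2\sum_lc_l\,(s-lh)_+,\qquad\text{so that}\qquad\int_0^\infty g'(s)e^{-\lambda_{jk}s}\,ds=\frac{\beta_2}{\lambda_{jk}}P(x_{jk}).$$

If $j+k\le m$, then $x_{jk}\ge1/e$ and $|P(x_{jk})-T(k\rho)|\le2Be^{-m}$. Otherwise this difference is at most $3B$. In both cases it is at most $3B(1+\gamma)^{j+k-m}$. The claims follow from $\lambda_{jk}\ge\mu$ and $\operatorname{Lip}(g)\le\beta_2\|P\|_1$. $\square$

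*Proof of Theorem 2.* **Part 1.** The points $k\rho$ are distinct modulo one. Given $M\ge1$, take a continuous $1$-periodic function with values in $[0,M]$ that equals $k$ at $k\rho$ for $k\le M$. Let $T$ approximate it uniformly to within $1/M$. For $k>M$ we have $|T(k\rho)-k|\le2k$, so we may take $\delta_0\to0$ as $M\to\infty$. Choose $M$ large, and then choose $m$ large in Lemma 2.

**Part 3.** Let $T$ interpolate the value $k$ at $k\rho$ for $0\le k<q$. Then $|T(k\rho)-k|\le k\,\mathbf 1\{k\ge q\}$, so $\delta_0\le Ce^{-cq}$. Choose $m$ large.

**Part 2.** We use Euler's interpolation series for the logarithm (see Koelink and Van Assche, 2009), with base $\omega=e^{2\pi\mathrm i\rho}$. Put $A_0=1$ and

$$A_l(\zeta)=\prod_{r=0}^{l-1}(1-\omega^{-r}\zeta),\qquad L_d(\zeta)=\sum_{l=1}^d\frac{A_l(\zeta)}{1-\omega^l},\qquad T(t)=\operatorname{Re}L_d(e^{2\pi\mathrm it}).$$

We have

$$A_l(\omega\zeta)-A_l(\zeta)=(1-\omega^l)\,\omega^{1-l}\zeta A_{l-1}(\zeta)=(1-\omega^l)\big(A_{l-1}(\zeta)-A_l(\zeta)\big).$$

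Hence $L_d(\omega\zeta)-L_d(\zeta)=1-A_d(\zeta)$. Since $L_d(1)=0$,

$$L_d(\omega^k)=k-\sum_{0\le r<k}A_d(\omega^r). \tag{8}$$

As $A_d(\omega^r)=0$ for $0\le r<d$, we get $T(k\rho)=k$ for $k\le d$.

It remains to bound $T$. The function $\log|1-\zeta|$ has mean zero on the unit circle, so it has continuous majorants with arbitrarily small mean. By Weyl's theorem, the averages of a continuous function along an irrational rotation converge uniformly to its mean. Therefore $\sup_{|\zeta|=1}|A_l(\zeta)|\le e^{o(l)}$. Assumption 2 gives $|1-\omega^l|^{-1}\le e^{o(l)}$. We may thus take $B=C(1+\gamma)^{d/2}$ and

$$\delta_0=\sup_{k>d}\,(B+k)(1+\gamma)^{-k}\le C(1+\gamma)^{-d/2}.$$

Lemma 2 with $m=d$ gives a $C(1+\gamma)^{-d/2}$-aligned reward with $\operatorname{Lip}(g)\le e^{Cd^2}$. Take $d=\lceil C\log(1/\delta)\rceil$.

**Part 4.** Use the same $T$. For $l\le d\le1/(2\rho)$ we have $|1-\omega^l|\ge4\rho$. So $T$ is well defined, and we may take $B=2^d/\rho\le\rho^{-d-1}$. Also $|A_d(\omega^r)|\le(2\pi\rho)^dd!\binom rd$. By (8),

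$$|T(k\rho)-k|\le(2\pi\rho)^dd!\binom k{d+1}\le(2\pi\rho)^dd!\,\gamma^{-d-1}(1+\gamma)^k .$$

Thus $\delta_0\le(Cd\rho)^d$. Apply Lemma 2 with $m=\lceil Cd\log(1/\rho)\rceil$, chosen so that $B(1+\gamma)^{-m}\le\rho^d$. $\square$

### 3.3 Consistency

The rewards above depend on $\theta$. We now estimate $U_n$ from a single trajectory, knowing only $a$, $b$ and $\Theta$.

Choose $K$ in Lemma 1 to be valid throughout $\Theta$. Let $\mathcal W$ be the set of probability vectors $w=(w_{jk})$ with

$$\sum_{j,k}w_{jk}(1+\gamma)^{j+k}\le K,\qquad \min(w_{00},w_{10},w_{01})\ge aK^{-1/\gamma}.$$

This set is compact in $\ell^1$. Define

$$S_{\theta,w}(s)=\sum_{j,k}w_{jk}e^{-\lambda_{jk}s},\qquad\Phi(\theta,w)=\sum_{j,k}w_{jk}\frac{k\beta_2}{\lambda_{jk}},\qquad\hat S_n(s)=\frac1n\sum_{i\le n}\mathbf 1\{\tau_i>s\}.$$

Let $(\hat\theta,\hat w)$ be a measurable minimizer of $\|\hat S_n-S_{\theta',w}\|_{L^1}$ over $(\theta',w)\in\Theta\times\mathcal W$. Our estimator is $\hat U_n=\Phi(\hat\theta,\hat w)$.

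**Theorem 3.** *If $\rho$ is irrational, then $\sup_\pi\mathbb E|\hat U_n-U_n|\to0$. Under Assumption 2,*

$$\sup_\pi\mathbb E|\hat U_n-U_n|\le C\exp\big(-c\sqrt{\log n}\big).$$

*Proof.* Let $\bar w=n^{-1}\sum_{i\le n}w(X_i)$. If $n^{-1}\sum_{i\le n}V_i\le K$, then $\bar w_{00}=n^{-1}\sum_{i\le n}V_i^{-1/\gamma}\ge K^{-1/\gamma}$ by Jensen's inequality. Both coordinates of $X_i$ are at least $a$, so in this case $\bar w\in\mathcal W$.

For each $s$, the difference $\hat S_n(s)-S_{\theta,\bar w}(s)$ is an average of martingale differences with variances at most $e^{-\mu s}$. Therefore $\mathbb E\|\hat S_n-S_{\theta,\bar w}\|_{L^1}\le2/(\mu\sqrt n)$. By Lemma 1 and Markov's inequality, outside an event of probability $Cn^{-1/4}$ we have

$$\bar w\in\mathcal W\qquad\text{and}\qquad\|S_{\hat\theta,\hat w}-S_{\theta,\bar w}\|_{L^1}\le2n^{-1/4}.$$

Lemma 5 then gives $\|\hat\theta-\theta\|\le Cn^{-c}$.

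The maps $\theta\mapsto1/\lambda_{jk}$ and $\theta\mapsto k\beta_2/\lambda_{jk}$ are Lipschitz on $\Theta$, uniformly in $j,k$. Also $\int_0^\infty|e^{-\lambda s}-e^{-\lambda's}|\,ds=|1/\lambda-1/\lambda'|$. It follows that

$$\|S_{\theta,\hat w}-S_{\theta,\bar w}\|_{L^1}+|\hat U_n-\Phi(\theta,\hat w)|\le Cn^{-c}.$$

Let $g$ be any $\delta$-aligned reward for the true $\theta$. For every $w\in\mathcal W$ we have $|\int g'S_{\theta,w}-\Phi(\theta,w)|\le K\delta$. Hence

$$|\Phi(\theta,\hat w)-\Phi(\theta,\bar w)|\le2K\delta+C\operatorname{Lip}(g)\,n^{-c}.$$

Finally, $\Phi(\theta,\bar w)=n^{-1}\sum_{i\le n}u(X_i)$, and $\Phi$ takes values in $[0,1]$. With (5) we obtain

$$\sup_\pi\mathbb E|\hat U_n-U_n|\le2K\delta+C(1+\operatorname{Lip}(g))\,n^{-c}.$$

Part 1 of Theorem 2 gives consistency. Part 2, with $\delta=\exp(-c'\sqrt{\log n})$ for a small $c'>0$, gives the rate. $\square$

## 4 Non-Identifiability and Lower Bounds

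Our rewards and estimator use only the empirical distribution of single return times. One might hope to do better by using the dependence between successive visits. We now show that in the worst case this can improve only the constants in the exponents.

### 4.1 Indistinguishable Recommenders

For a real polynomial $P(y,z)$, write $\psi_P(s)=P(e^{-\beta_1s},e^{-\beta_2s})$. Return times probe the user's state only along this curve, whereas utility involves a derivative across it. The next result turns this observation into a pair of policies.

**Proposition 2.** *For every $A\ge1$ there is a constant $C_*=C_*(A,a,b,\Theta)$ with the following property. Let $m\ge2$ be an integer and $0\le\varepsilon\le e^{-C_*m}$. Suppose that $P$ has degree at most $m$ and*

$$\|P\|_1\le e^{Am},\qquad\partial_zP(1,1)\ge1,\qquad\psi_P(0)=\psi_P'(0)=0,\qquad\max_{r\le2}\,\sup_{s\ge0}|\psi_P^{(r)}(s)|\le\varepsilon .$$

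*Then there are policies $\pi_0,\pi_1$ such that, for all $n\ge e^{C_*m}$, their laws of $(\tau_1,\dots,\tau_n)$ are within $n\varepsilon$ in total variation and*

$$\mathbb E_{\pi_1}U_n-\mathbb E_{\pi_0}U_n\ge e^{-C_*m}.$$

*Proof.* All constants in this proof depend only on $A,a,b,\Theta$. Let $\bar\alpha$ be the center of $\mathcal A$, let $r_0=(b-a)/2$, and let $f(s\mid x)=-\partial_sS(s\mid x)$. In Steps 1 and 2, $Q$ is an axis-parallel square of side $m+3$ in $[0,C_1m]^2$. The constant $C_1$ is fixed in Step 3 and does not depend on the choices made before it.

**Step 1: a perturbation of the state.** Let $\varphi$ be the density of the lower-left corner of $Q$ plus a sum of $m+3$ independent uniform vectors on $[0,1]^2$. It is supported on $Q$. It is a product of two $C^{m+1}$ functions whose $r$-th derivatives are bounded by $2^r$ for $r\le m+1$, since each such derivative is an $r$-th difference of a density bounded by one. Define

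$$\sigma_0=P(1-\partial_1,1-\partial_2)\varphi,\qquad\sigma=\mu\sigma_0+\beta_1(1-\partial_1)(x_1\sigma_0)+\beta_2(1-\partial_2)(x_2\sigma_0).$$

Then $\sigma$ is supported on $Q$ and $|\sigma|\le e^{Cm}$.

For a function $v$ supported on $Q$, let

$$\hat v(y,z)=\int v(x)e^{-x_1(1-y)-x_2(1-z)}dx=\sum_{j,k}y^jz^k\int v\,w_{jk}.$$

Integration by parts shows that $1-\partial_1$ acts on $\hat v$ as multiplication by $y$. Multiplication by $x_1$ acts as $\partial_y$. The same holds in the second coordinate. Hence

$$\hat\sigma_0=P\hat\varphi,\qquad\int\sigma\,w_{jk}=\lambda_{jk}\int\sigma_0\,w_{jk}.$$

By (3), and because $P(1,1)=0$ and $\hat\varphi(1,1)=1$,

$$\int\sigma u=\beta_2\,\partial_z\hat\sigma_0(1,1)=\beta_2\,\partial_zP(1,1)\ge\beta_2 . \tag{9}$$

By (2), $\int\sigma(x)S(s\mid x)\,dx=-G'(s)$, where

$$G(s)=\int\sigma_0(x)S(s\mid x)\,dx=\psi_P(s)\int\varphi(x)S(s\mid x)\,dx .$$

On $Q$ we have $|\partial_s^rS(s\mid x)|\le Cm^re^{-\mu s}$ for $r\le2$. Therefore

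$$\int\sigma=-G'(0)=0,\qquad\int_0^\infty\Big|\int\sigma(x)f(s\mid x)\,dx\Big|\,ds=\int_0^\infty|G''|\le Cm^2\varepsilon . \tag{10}$$

**Step 2: inserting the perturbation and then erasing it.** Suppose that $Y=Z_i+\bar\alpha$ has the uniform density $f_0$ on $Q$. Put $f_1=f_0+\eta\sigma$ with $\eta=e^{-C_2m}$. For large $C_2$, this is a probability density by (10).

For $r=0,1$, let $f_r^s$ be the density on $Q$ proportional to $f_r(x)f(s\mid x)$. On $Q$ we have $e^{-Cm}\le e^{\mu s}f(s\mid x)\le Cm$ and $|f_1/f_0-1|\le\eta e^{Cm}$. Thus, uniformly in $s$,

$$\min(f_0,f_0^s)\ge e^{-Cm},\qquad\mathrm{TV}(f_0,f_1)+\mathrm{TV}(f_0^s,f_1^s)\le\eta e^{Cm},$$

where $C$ does not depend on $C_2$. For large $C_2$, Lemma 6 in the Appendix couples $f_0$ with $f_1$, and $f_0^s$ with $f_1^s$, so that coupled points are within $r_0$ in the maximum norm.

We compare two ways to play sessions $i$ and $i+1$.

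- The *plain play* uses the mark $\bar\alpha$ twice. Then $X_i=Y$ and $X_{i+1}=D_{\tau_i}Y+\bar\alpha$.
- The *perturbed play* draws $Y'\sim f_1$ coupled with $Y$ and uses the mark $\bar\alpha+Y'-Y$, so that $X_i=Y'$. Given $\tau_i=s$, the density of $Y'$ is $f_1^s$. The play then draws $Y''\sim f_0^s$ coupled with $Y'$ and uses the mark $\bar\alpha+D_s(Y''-Y')$. Thus $X_{i+1}=D_sY''+\bar\alpha$.

All these marks lie in $\mathcal A$. The conditional law of $X_{i+1}$ given $\tau_i$ is exactly the same under both plays. By (10), the two laws of $(\tau_i,X_{i+1})$ are within $Cm^2\eta\varepsilon$ in total variation. This is at most $\varepsilon$ for large $C_2$.

The utility of the two sessions is $\alpha_{i,2}+\alpha_{i+1,2}=\xi_i+X_{i+1,2}-Z_{i,2}$, and $0\le X_{i+1,2}\le Cm$. By (9), the perturbed play increases its expectation by at least

$$\eta\beta_2-Cm^3\eta\varepsilon\ge\eta\beta_2/2, \tag{11}$$

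provided that $C_*$ is large.

**Step 3: making the hidden state uniform on a large square.** Let $\ell=\lceil e^{\beta_1}(m+3)/(b-a)\rceil$. Consider a block of $\ell+2$ sessions, numbered from $1$, that starts in a state $z$ with $|z|\le z_0:=\gamma^{-1}\log(2K)$. Draw $W$ uniformly from $\mathcal A$ and use it as the mark of the first $\ell$ sessions. With $\boldsymbol\tau=(\tau_1,\dots,\tau_\ell)$ and $t=\tau_1+\dots+\tau_\ell$,

$$Y:=Z_{\ell+1}+\bar\alpha=D_tz+\bar\alpha+(v_1W_1,v_2W_2),\qquad v_r=\sum_{i\le\ell}e^{-\beta_r(\tau_i+\dots+\tau_\ell)} .$$

If $t\le1$, then $\ell e^{-\beta_1}\le v_r\le\ell$. The range of $Y$ given $\boldsymbol\tau$ then contains the square $Q(z,\boldsymbol\tau)$ of side $m+3$ with lower-left corner $D_tz+\bar\alpha+(av_1,av_2)$. This square lies in $[0,C_1m]^2$ for a suitable $C_1$.

When $t\le1$, the intensity at the end of the $i$-th return time is at least $i\,a\beta_2e^{-\beta_2}$. The intensity integrated over all $\ell$ return times is at most $\mu+z_0+\ell$. So the density of $\boldsymbol\tau$ given $W$ is at least $\ell!\,e^{-Cm}$. The map $W\mapsto Y$ has Jacobian at most $\ell^2$. Consequently the joint density $p$ of $(\boldsymbol\tau,Y)$ satisfies

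$$p\ge\eta_0\,p_*,\qquad p_*=\frac{\ell!}{(m+3)^2}\,\mathbf 1\{t\le1,\ Y\in Q(z,\boldsymbol\tau)\},\qquad\eta_0=e^{-Cm}.$$

The simplex $\{t\le1\}$ has volume $1/\ell!$, so $p_*$ is a probability density. *Flag* the block with conditional probability $\eta_0p_*/p$, evaluated at $(\boldsymbol\tau,Y)$. The flag has probability $\eta_0$. Given the flag and $\boldsymbol\tau$, the vector $Y$ is uniform on $Q(z,\boldsymbol\tau)$.

**Step 4: the policies.** Both policies run consecutive blocks, each with a fresh $W$ for its first $\ell$ sessions. Policy $\pi_0$ ends every block with the plain play. Policy $\pi_1$ ends flagged blocks with the perturbed play and all other blocks with the plain play. A block that starts with $|z|>z_0$ is never flagged.

Under either policy, a block is a Markov kernel from its initial state to its $\ell+2$ return times and the initial state of the next block. By Step 2, the two kernels are within $\varepsilon$ in total variation at every initial state. Coupling the blocks one at a time gives the bound $n\varepsilon$.

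Under $\pi_0$, every mark has mean $\bar\alpha$. Under $\pi_1$, each block starts with $|z|\le z_0$ with probability at least $1/2$, by Lemma 1 and Markov's inequality. By (11), each complete block gains at least $\eta_0\eta\beta_2/4$ in expected utility. An incomplete last block loses at most $r_0$. Hence

$$n\big(\mathbb E_{\pi_1}U_n-\mathbb E_{\pi_0}U_n\big)\ge\Big\lfloor\frac n{\ell+2}\Big\rfloor\frac{\eta_0\eta\beta_2}4-r_0 .$$

This proves the claim for large $C_*$. $\square$

### 4.2 Rational Ratios

Let $\Delta(\theta)$ be the supremum of $\limsup_n|\mathbb E_{\pi_1}U_n-\mathbb E_{\pi_0}U_n|$ over all pairs of policies that induce the same law of $(\tau_i)_{i\ge1}$ at $\theta$. By Theorem 1, $\Delta(\theta)=0$ when $\rho$ is irrational.

**Theorem 4.** *There are constants $c,C$, depending only on $a,b,\Theta$, such that if $\rho=p/q$ in lowest terms, then*

$$e^{-Cq}\le\Delta(\theta)\le Ce^{-cq}.$$

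*In particular, utility is identifiable from return times if and only if $\rho$ is irrational.*

*Proof.* Take $P=z^q-y^p$. Since $q\beta_2=p\beta_1$, we have $\psi_P\equiv0$, while $\partial_zP(1,1)=q$. Proposition 2 with $m=q$ and $\varepsilon=0$ gives the lower bound. For the upper bound, two policies with the same law of return times earn the same expected reward. Apply (6) to the reward in part 3 of Theorem 2. $\square$

### 4.3 Irrational Ratios

When $\rho$ is irrational, no nonzero polynomial vanishes on the curve. We construct one that nearly does.

**Lemma 3.** *Under Assumption 2, for every integer $m\ge2$ there is a polynomial $P$ of degree at most $7m$ with*

$$\|P\|_1\le e^{Cm},\qquad\partial_zP(1,1)=1,\qquad\psi_P(0)=\psi_P'(0)=0,\qquad\max_{r\le2}\,\sup_{s\ge0}|\psi_P^{(r)}(s)|\le Ce^{-m^2}.$$

*Proof.* Rescaling time changes only $C$, so let $\beta_1=1$ and $\beta_2=\rho$. Write $\{\cdot\}$ for the fractional part. Consider the $M=(2m+1)m$ distinct nodes

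$$\nu=5m+r+\{k\rho\},\qquad r\in\mathbb Z,\quad|r|\le m,\quad0\le k<m .$$

Each node is at least $4m$. It equals $j+k\rho$ for an integer $j\in[3m,6m]$, and we attach to it the monomial $y^jz^k$. Let $\Lambda_\nu$ be the Lagrange basis polynomials for these nodes. For $t\in\{\rho,1\}$ define

$$B_t(y,z)=\sum_\nu y^jz^k\int_{5m}^{5m+t}\Lambda_\nu(x)\,dx,\qquad P=(1-y)B_\rho-(1-z)B_1 .$$

The degree of $P$ is at most $7m$. Since $\sum_\nu\Lambda_\nu=1$, we have $B_t(1,1)=t$. Hence $P(1,1)=0$, $\partial_yP(1,1)=-\rho$ and $\partial_zP(1,1)=1$. This also gives $\psi_P(0)=\psi_P'(0)=0$.

**Coefficients.** Let $\Omega(t)=t\prod_{r=1}^m(1-t^2/r^2)$. For $|t|\le1$ and integers $|r|\le m$, we have $|\Omega(t)|\le1$ and $|\Omega(t)/(t-r)|\le2$. The product formula for the sine gives $|\Omega(t)|\ge|\sin\pi t|/\pi$ for $|t|<m+1$, and hence $|\Omega'(r)|\ge1$.

Fix $x\in[5m,5m+1]$ and put $t_l=x-5m-\{l\rho\}\in[-1,1]$ for $0\le l<m$. For the node with indices $(r,k)$,

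$$|\Lambda_\nu(x)|=\Bigg|\frac{\Omega(t_k)}{(t_k-r)\Omega'(r)}\prod_{l\ne k}\frac{\Omega(t_l)}{\Omega(r+\{k\rho\}-\{l\rho\})}\Bigg|\le2\prod_{l\ne k}\frac{2\pi}{|1-\omega^{k-l}|}, \tag{12}$$

where $\omega=e^{2\pi\mathrm i\rho}$.

We bound this product with an identity of Hardy and Littlewood (1946). By Assumption 2, the function

$$\mathcal E(\zeta)=\exp\sum_{l\ge1}\frac{\zeta^l}{l(1-\omega^l)}$$

is analytic near zero. It satisfies $\mathcal E(\omega\zeta)=(1-\zeta)\mathcal E(\zeta)$, so its $k$-th Taylor coefficient is $\prod_{l=1}^k(1-\omega^l)^{-1}$. By Cauchy's estimate, this coefficient has modulus at most $e^{Ck}$. We apply this separately to the factors with $l<k$ and with $l>k$ in (12). This gives $|\Lambda_\nu(x)|\le e^{Cm}$, and hence $\|P\|_1\le e^{Cm}$.

**Values on the curve.** The Hermite–Genocchi formula for the interpolation error gives

$$R(x,s):=e^{-xs}-\sum_\nu\Lambda_\nu(x)e^{-\nu s}=\prod_\nu(\nu-x)\cdot\mathbb E\Big[\frac{s^Me^{-\Xi s}}{M!}\Big].$$

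Here $\Xi\ge4m$ is a random convex combination of $x$ and the nodes, and its law does not depend on $s$. The product has modulus $(m!)^{2m}\prod_l|\Omega(t_l)|\le m^M$.

The functions $e_M(s)=s^Me^{-\Xi s}/M!$ satisfy $0\le e_M\le\Xi^{-M}$ and $e_M'=e_{M-1}-\Xi e_M$. Thus $|e_M^{(r)}|\le4(4m)^{2-M}$ for $r\le2$, and

$$|\partial_s^rR(x,s)|\le64m^24^{-M}\le Ce^{-m^2}.$$

Finally,

$$B_t(e^{-s},e^{-\rho s})=e^{-5ms}\,\frac{1-e^{-ts}}s-\int_{5m}^{5m+t}R(x,s)\,dx .$$

In $\psi_P=(1-e^{-s})B_\rho-(1-e^{-\rho s})B_1$, the two main terms cancel exactly. Only the terms involving $R$ remain, and the last bound follows. $\square$

**Theorem 5.** *Under Assumption 2, for all large $n$,*

$$\exp\big(-C\sqrt{\log n}\big)\le\inf_{\tilde U}\,\sup_\pi\,\mathbb E\big|\tilde U(\tau_1,\dots,\tau_n)-U_n\big|\le\exp\big(-c\sqrt{\log n}\big),$$

*where the infimum is over all estimators, including those that know $\theta$. Moreover, for small $\delta$, every $\delta$-aligned reward has $\operatorname{Lip}(g)\ge\exp(c\log^2(1/\delta))$.*

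*Proof.* The upper bound is Theorem 3. For the lower bound, take $m=\lceil2\sqrt{\log n}\rceil$ in Lemma 3. Apply Proposition 2 with degree bound $7m$ and $\varepsilon=Ce^{-m^2}\le Cn^{-4}$. Its conditions on $\varepsilon$ and $n$ hold for large $n$. We may assume that $\tilde U\in[0,1]$. Then

$$e^{-7C_*m}\le\mathbb E_{\pi_1}U_n-\mathbb E_{\pi_0}U_n\le\mathbb E_{\pi_1}|\tilde U-U_n|+\mathbb E_{\pi_0}|\tilde U-U_n|+n\varepsilon,$$

which proves the lower bound.

For the last claim, let $n$ be the largest integer for which this lower bound is at least $2K\delta$. Then $\log n\ge c\log^2(1/\delta)$. Applying the lower bound to the estimator in (7) gives $1+\operatorname{Lip}(g)/\mu\ge c\delta\sqrt n$, and the claim follows. $\square$

## 5 Discussion

**Why arithmetic matters.** By (2), a return time carries information about the total rate $\mu+j\beta_1+k\beta_2$. If $q\beta_2=p\beta_1$, then $q$ pending System-2 visits have the same rate as $p$ pending System-1 visits. Proposition 2 shows that a recommender can trade one for the other and remove all evidence of the trade in the next session. The trade requires $q$ pending System-2 visits, which occur with exponentially small probability. For a typical irrational ratio, resolving up to $m$ pending visits costs $e^{\Theta(m^2)}$ samples and leaves an error of $e^{-\Theta(m)}$. This balance produces the rate in Theorem 5.

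**Separation of time scales.** For fixed $\rho$, the worst-case error decays more slowly than any power of $n$. Moderate accuracy is much cheaper when impulses fade far faster than utility. Fix $d$ and $\mu/\beta_2$, and suppose that $\theta$ is known. Part 4 of Theorem 2 and (7) then give error $O(\rho^d)$ from a number of sessions polynomial in $1/\rho$, whether or not $\rho$ is rational.

**The role of content models.** The experiments of Agarwal et al. (2024) recover utility with $\beta_1=4$ and $\beta_2=1$. This is consistent with Theorem 4, because their marks are linear functions of observed embeddings. Theorem 4 shows that at this ratio some information or assumption beyond our model is necessary.

## 6 Limitations

**Assumptions on user behavior.** We inherit the exponential kernels and the premise that the slow component is utility. We do not test these on data. Marks may be non-stationary, but $\mu$, $\beta_1$ and $\beta_2$ must be constant.

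**Worst-case policies.** The policies in Section 4 know the user's state and choose from a continuum of marks. Smaller policy classes may allow faster estimation. Our bounds match up to constants in the exponents, which we have not optimized, and the gap in Theorem 4 may be numerically small.

**Using the rewards.** The rewards depend on $\theta$, although the estimator does not. By Theorem 5, very accurate rewards must be very steep, which may make them hard to optimize in practice.

## 7 Related Work

The gap between engagement and utility has been studied by Milli et al. (2021), Kleinberg et al. (2022) and Besbes et al. (2024). The closest work to ours is Agarwal et al. (2024), to whom the arrival model and the idea of separating the two systems by their decay rates are due. They recover a fixed pair of embeddings from known sessions. We recover utility from return times when sessions are unobserved and arbitrary.

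Retention is a common objective in bandit and reinforcement learning approaches to recommendation (Wu et al., 2017; Cai et al., 2023; Wang et al., 2026). These works take retention as the goal, whereas we ask which function of it measures utility. Skalse et al. (2022) show that proxy rewards which never misrank policies are essentially trivial over all stochastic policies of a Markov decision process. Our rewards are approximate, and they rely on (4), which plays the role of potential-based shaping (Ng et al., 1999).

Identifiability of the processes introduced by Hawkes (1971) has been established for fixed parametric kernels (Guo et al., 2018) and for observed marks (Bonnet et al., 2024). Lee et al. (2016) infer latent excitation levels that follow a specified stochastic process. Jung and Lee (2026) and Petrillo (2026) study the different ambiguity between self-excitation and an exogenous random environment. Theorem 1 builds on the classical identifiability of exponential and Poisson mixtures (Teicher, 1961), and Theorem 4 is in the spirit of non-identifiability for competing risks (Tsiatis, 1975). We know of no earlier identifiability criterion or minimax rate for this model with arbitrary latent marks.

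Pairing polynomial approximation with two nearly indistinguishable mixtures is a standard approach to estimating functionals (Lepski et al., 1999; Wu and Yang, 2016). Here the mixtures must also be produced by bounded marks within a single trajectory. Coman and Poletsky (2010) showed that the size of polynomials on the curve $(e^z,e^{\rho z})$ is governed by Diophantine approximation. They compare the norm on a compact piece of the curve with the norm on the bidisk, and obtain the order $\exp(\Theta(m^2\log m))$ in degree $m$ for typical $\rho$. We need a transversal derivative and the whole real half-line, for which the relevant order is $\exp(\Theta(m^2))$.

## 8 Conclusion

We determined how much return times reveal about utility in the dual system Hawkes model when nothing is known about the recommender. They determine it exactly when the ratio of the decay rates is irrational, and otherwise up to an error exponentially small in the denominator. A single reward on the time to the next visit attains these limits, up to constants in the exponent, under all policies. For almost every ratio, the minimax estimation error is $\exp(-\Theta(\sqrt{\log n}))$. It remains open how this rate depends on the separation of the time scales, and how far randomized recommendations can improve it when the user's response is latent.

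## Appendix: Additional Lemmas on Stability, Approximation and Coupling

*Proof of Lemma 1.* Let $\eta\in\{\gamma,2\gamma\}$. By the choice of $\gamma$, we have $e^{2b\eta}<1+\eta$ in both cases. Put $J_i=|X_i|-|Z_{i+1}|=E_i-\mu\tau_i\ge0$. Since $E_i\ge J_i\ge|X_i|(1-e^{-\beta_2\tau_i})$, on the event $E_i<|X_i|$ we have

$$J_i\ge E_i+\frac\mu{\beta_2}\log\Big(1-\frac{E_i}{|X_i|}\Big).$$

By dominated convergence, $\mathbb E[e^{-\eta J_i}\mid\mathcal F_i]$ is bounded by a function of $|X_i|$ that tends to $1/(1+\eta)$ at infinity. Also $|X_{i+1}|\le|X_i|-J_i+2b$. So there are $\vartheta<1$ and $B<\infty$, depending only on $b$ and an upper bound on $\mu/\beta_2$, with

$$\mathbb E[V_{i+1}^r\mid\mathcal F_i]\le\vartheta V_i^r+B,\qquad r=1,2 .$$

Set $K=(e+B+1)/(1-\vartheta)$. Since $V_1\le e$, induction gives $\mathbb EV_i\le K$ and $\mathbb EV_i^2\le C$. Moreover,

$$(1-\vartheta)\sum_{i\le n}V_i\le e+Bn+M_n,\qquad M_n=\sum_{i\le n}\big(V_{i+1}-\mathbb E[V_{i+1}\mid\mathcal F_i]\big).$$

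For a horizon $N$ we have $\mathbb EM_{N\wedge n}=0$, and monotone convergence gives the second claim. The third follows from $\mathbb P(M_n>n)\le\mathbb EM_n^2/n^2\le C/n$. $\square$

The next two lemmas use the polynomial cutoff $\chi_M(x)=\mathbb P(\mathrm{Bin}(M,x)\ge M/4)$. It maps $[0,1]$ to $[0,1]$ and has $\|\chi_M\|_1\le3^M$. By Hoeffding's inequality,

$$\chi_M\le e^{-M/40}\ \text{ on }[0,1/8],\qquad1-\chi_M\le e^{-M/40}\ \text{ on }[1/e,1]. \tag{13}$$

**Lemma 4.** *Let $\nu\ge1$. Let $F$ be analytic on the disc $|x-1|<1$, with $|F|\le Be^\nu$ there. Suppose that $F$ is real and $|F|\le B$ on $(0,1]$. Then there is a real polynomial $P$ with $|P|\le2B$ on $[0,1]$, $|P-F|\le2Be^{-\nu}$ on $[1/e,1]$, and $\|P\|_1\le Be^{C\nu}$, where $C$ is an absolute constant.*

*Proof.* Let $R$ be the Taylor polynomial of $F$ at $1$ of degree $J=\lceil C'\nu\rceil$. The Taylor coefficients have modulus at most $Be^\nu$. For a large absolute constant $C'$, on $[1/8,1]$ we have

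$$|R-F|\le8Be^\nu(7/8)^{J+1}\le Be^{-\nu}.$$

Also $|R|\le(J+1)Be^\nu$ on $[0,1]$, and $\|R\|_1\le2^{J+1}Be^\nu$.

Choose $M=O(\nu)$ with $(J+1)e^{\nu-M/40}\le e^{-\nu}$, and let $P=\chi_MR$. By (13), $|P|\le Be^{-\nu}$ on $[0,1/8]$ and $|P-R|\le Be^{-\nu}$ on $[1/e,1]$. On $[1/8,1]$ we have $|P|\le|R|\le2B$. Finally, $\|P\|_1\le3^M\|R\|_1$. $\square$

**Lemma 5.** *Let $\kappa>0$, and let $\theta\in\Theta$ be such that $\beta_1/\beta_2$ is not an integer. There are $c,C$, depending on $\kappa,\theta,\Theta$, such that*

$$\|\theta-\theta'\|\le C\,\|S_{\theta,w}-S_{\theta',w'}\|_{L^1}^{\,c}$$

*for all $\theta'\in\Theta$ and all probability vectors $w,w'$ whose entries at $(0,0)$, $(1,0)$ and $(0,1)$ are at least $\kappa$.*

*Proof.* Let $\varepsilon>0$ be any upper bound on the $L^1$ distance. Since $\Theta$ is bounded, we may assume that $\varepsilon$ is small. Let $h=1/\max_\Theta(\mu+\beta_1)$, $x_{jk}=e^{-h\lambda_{jk}}$ and $x'_{jk}=e^{-h\lambda'_{jk}}$. The set $I=\{(j,k):x'_{jk}>1/8\}$ is nonempty and has at most $C$ elements. Put

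$$P(x)=\chi_M(x)\prod_{(j,k)\in I}(x-x'_{jk})^2=\sum_lc_lx^l,\qquad M=\big\lceil\tfrac12\log(1/\varepsilon)\big\rceil .$$

We have

$$\sum_{j,k}\frac{w_{jk}P(x_{jk})}{\lambda_{jk}}=\sum_lc_l\int_{lh}^\infty S_{\theta,w}(s)\,ds,$$

and likewise for the primed model. The two sums differ by at most $\|P\|_1\varepsilon\le C3^M\varepsilon$. The primed sum is at most $Ce^{-M/40}$ by (13). So the unprimed sum is at most $C\varepsilon^c$.

All terms of this sum are nonnegative. For the three distinguished indices, $w_{jk}\ge\kappa$ and $x_{jk}\ge1/e$, so $\chi_M(x_{jk})\ge c$. For each of them, one factor of the product over $I$ must therefore be at most $C\varepsilon^c$. Hence each of $\mu$, $\mu+\beta_1$ and $\mu+\beta_2$ is within $\eta=C\varepsilon^c$ of a primed rate. The same holds with the two models exchanged.

Since $\mu$ and $\mu'$ are the smallest rates of their models, $|\mu-\mu'|\le\eta$. Each decay rate of one model is then within $2\eta$ of a nonnegative integer combination of the decay rates of the other. For small $\eta$, this combination is nonzero and has bounded coefficients. The smallest nonzero combinations are $\beta_2$ and $\beta_2'$, so $|\beta_2-\beta_2'|\le2\eta$.

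Now write $|\beta_1-j'\beta_1'-k'\beta_2'|\le2\eta$ and $|\beta_1'-j\beta_1-k\beta_2|\le2\eta$. If $j=0$ or $j'=0$, then $\beta_1$ is within $C\eta$ of an integer multiple of $\beta_2$, which is impossible for small $\eta$. So $j,j'\ge1$, and this gives $|\beta_1-\beta_1'|\le2\eta$. $\square$

**Lemma 6.** *Let $Q$ be an axis-parallel square of side at least $1$, and let $0<r_0\le1$. Let $f,f'$ be probability densities on $Q$ with $f\ge\kappa$ and $\mathrm{TV}(f,f')<\kappa r_0^2/16$. Then there is a coupling $(Y,Y')$ of $f$ and $f'$ with $\|Y-Y'\|_\infty\le r_0$. It can be chosen to depend measurably on $(Q,f,f')$.*

*Proof.* Cut $Q$ into equal square cells with side in $[r_0/4,r_0/2]$. Order them row by row, reversing direction in alternate rows, so that consecutive cells share an edge. Choose the cells of $Y$ and $Y'$ by applying the two quantile functions for this order to the same uniform variable.

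The two cumulative distributions differ by at most $\mathrm{TV}(f,f')$, which is less than the $f$-mass of any cell. The chosen cells are therefore equal or consecutive. Draw $Y$ and $Y'$ from $f$ and $f'$ conditioned on their cells. Their distance is at most twice the side of a cell. Every step of this construction is measurable. $\square$
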